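# Sharp Limits on Tuning Reward Penalties in State-Augmented Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to constrained Reinforcement Learning adds the accumulated cost to the state, penalizes trajectories that exceed a budget $c$, and tunes the penalty until the optimal policy is both feasible and rewarding. Jiang, Mai, Varakantham and Hoang gave conditions under which a large penalty ensures feasibility. We determine how well the tuning can be done in tabular finite-horizon problems with nonnegative rewards and integer costs totalling at most $H$.

Suppose that the expected cost, or its Conditional Value at Risk, must be at most $c$, and that some policy never exceeds the budget. Polynomial-time tuning then secures a fraction $\theta$ of any feasible reward target while exceeding the limit by a factor of at most $1+\theta(1-c/H)$. Every smaller factor is NP-hard, even if some penalty is promised to meet both the target and the constraint. For fixed $H$, this hardness uses exponentially small value differences. When $H$ grows and the shape of the penalty is also tuned, beating the factor $1+\theta$ remains hard at inverse-polynomial accuracy. We also give a formula for the threshold at fixed $H$ and $\theta=1$, valid for every polyhedral class of nondecreasing penalties and every efficiently computable, continuous, monotone, quasi-concave risk function.

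## 1 Introduction

A penalty method for constrained RL raises three questions: (a) does some penalty give a feasible policy; (b) does some penalty give a feasible policy with high reward; and (c) if such a penalty exists, can it be found?

Jiang et al. [1] address (a) for an extended MDP that records the accumulated cost and penalizes only the trajectories that exceed the budget. Their Theorems 3.5 and 3.6 give weights $\lambda$ beyond which optimal policies satisfy an expected cost constraint or a chance constraint. To avoid conservative policies, they recommend adjusting $\lambda$ up or down, on the grounds that it is a single number. This paper concerns (b) and (c).

The obstacle is that the penalty and the constraint measure different things. Consider two policies that each incur cost $H$ with probability $c/H$. Otherwise the first incurs cost $0$ and the second incurs cost $c$. Every penalty that vanishes within the budget charges them equally, yet their expected costs are $c$ and $(2-c/H)c$. We show that such pairs of distributions determine exactly what efficient tuning can guarantee.

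***Related Work:*** Penalties on a cost-augmented state also appear in Sauté RL [2]. Moghimi and Ávila Pires [3] constrain the excess over a budget and then select that budget against an expected cost limit. When the penalized quantity is the constrained one, Lagrangian duality applies [4]. Conditional Value at Risk (CVaR) reduces to this case once a threshold is optimized as well [5, 6]. Approximation schemes for deterministic policies use a different augmentation [7]. On the negative side, there are examples in which no Lagrange weight induces the desired policy [8, 9]. These concern the existence of a good weight, and do not address the complexity of finding one.

Hardness with a single parameter is known in other settings. Disser and Skutella [10] prove it for parametric flows, Sugishita and Carvalho [11] for bilevel linear programs, and Sharma [12] for Lasso regularization. Our reductions use two known devices. One is reading many bits from a scalar by iterating a tent map [11, 13]. The other is simulating programs over $\{\max,+,-\}$ by value iteration [14]. Our algorithm is ordinary linear programming duality. To our knowledge, the new part is the matching pair of bounds, which identifies the constraint violation at which tuning changes from NP-hard to polynomial.

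**Contributions:** In the tabular model of Section 2, we prove the following.

- For each polyhedral penalty class and each risk function, we identify a number $B$. Meeting the reward target takes polynomial time if the permitted risk is above $B$, and is NP-hard if it is below $B$.
- For penalties that vanish within the budget, we find the whole tradeoff between reward and expected cost or CVaR, assuming some policy never exceeds the budget. The main penalty of [1] attains it, so no other shape of this kind has a better worst-case guarantee.
- When the cost range grows and the shape is tuned as well, the lower bound holds at inverse-polynomial solver accuracy.
- Unless P = NP, a polyhedral class can be tuned exactly for an expected cost constraint if and only if it contains the plain Lagrangian penalty.

## 2 Constrained Markov Decision Process

An instance has finitely many states and actions, an initial state $s_0$, rational transition probabilities, rational rewards $r(s,a)\ge0$, integer costs $d(s)\ge0$, a rational discount $\gamma\in(0,1]$, and a horizon $T$ written in unary. The total cost $D=\sum_{t=0}^T d(s_t)$ is at most $H$ on every trajectory. Unless stated otherwise, $H$ is a fixed constant. A budget $c$ is an integer with $1\le c<H$.

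Policies may be randomized and history dependent. We write $J(\pi)=\mathbb E_\pi\sum_t\gamma^t r(s_t,a_t)$, and $\mu_\pi$ for the law of $D$ under $\pi$. For laws on $\{0,\dots,H\}$, let $\langle\mu,f\rangle=\sum_k\mu(k)f(k)$, let $\delta_k$ be the point mass at $k$, and let $\|\cdot\|$ be total variation distance. The constrained problem is

$$\max_\pi J(\pi)\quad\text{s.t.}\quad\rho(\mu_\pi)\le b.\tag{CMDP}$$

We assume $\rho(\delta_0)<b<\rho(\delta_H)$, and that $\rho$ is a *risk function* in the following sense:

- it is continuous, and computable in polynomial time at rational laws;
- it does not decrease when mass is moved to a larger cost;
- it is quasi-concave, that is, every set $\{\rho\ge\beta\}$ is convex.

Examples are the expected cost, the violation probability $\mu(D>c)$, the expected excess $\mathbb E_\mu(D-c)^+$ (which [1] calls CVaR), and, for rational $\alpha\in(0,1]$,

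$$\mathrm{CVaR}_\alpha(\mu)=\min_{t\in\{0,\dots,H\}}\Big\{t+\tfrac1\alpha\,\mathbb E_\mu(D-t)^+\Big\}.\tag{1}$$

The function $\mathrm{CVaR}_1$ is the expected cost. By (1), $\mathrm{CVaR}_\alpha$ is $(H/\alpha)$-Lipschitz in total variation.

In all these examples, (CMDP) itself reduces to at most $H+1$ linear programs. Our lower bounds are therefore limits of the penalty method.

## 3 Tuning the Cost Augmented Formulation

We first define the tuning problem and then state our results on it.

### 3.1 Extended MDP and the Tuning Problem

A *penalty* is a nondecreasing function $f$ on $\{0,\dots,H\}$ with $f(0)=0$. The extended MDP adds $c_t=\sum_{i<t}d(s_i)$ to the state and subtracts $\gamma^{-t}\big(f(c_t+d(s_t))-f(c_t)\big)$ from the reward at time $t$. These terms telescope, so it solves

$$\max_\pi\ J(\pi)-\langle\mu_\pi,f\rangle.\tag{EMDP}$$

A policy is *optimal for $f$* if it attains this maximum, and *$\varepsilon$-optimal for $f$* if it comes within $\varepsilon$ of it.

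A *shape* is a penalty $g$ with $g(H)=1$. Up to scaling, the three penalties of [1] are

$$g_{\rm tot}(k)=\frac kH\,\mathbf 1[k>c],\qquad g_{\rm step}(k)=\mathbf 1[k>c],\qquad g_{\rm exc}(k)=\frac{(k-c)^+}{H-c}.$$

All three are *violation-only*, meaning that they vanish on $\{0,\dots,c\}$.

A *class* $\mathcal G=C_1\cup\dots\cup C_L$ is a finite union of nonempty rational polytopes of shapes. The *allowed* penalties are $\lambda g$ with $\lambda\ge0$ and $g\in\mathcal G$. This covers a single shape with a tunable weight, a shape with a tunable threshold, a weighted sum of several shapes, and the set of all violation-only shapes.

Fix $H,\mathcal G,\rho,b$, a reward fraction $\theta\in(0,1]$, and a permitted risk $b'$.

> **Problem $\mathrm{Tune}(\theta,b')$.**
>
> *Input:* an instance and a rational reward target $R>0$.
>
> *Promise:* some allowed penalty is *perfect*, meaning that all its optimal policies satisfy $J(\pi)\ge R$ and $\rho(\mu_\pi)<b$.
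>
> *Task:* find a rational allowed penalty for which some optimal policy satisfies $J(\pi)\ge\theta R$ and $\rho(\mu_\pi)\le b'$.

We call the problem NP-hard if a polynomial-time algorithm for it implies P = NP. Our algorithms also return the policy, which may be randomized.

The threshold is defined by

$$F(g,\mu)=\max\{\rho(\nu):\langle\nu,g\rangle\le\langle\mu,g\rangle\},\qquad\Phi(\mu)=\inf_{g\in\mathcal G}F(g,\mu),\qquad B=\sup_{\rho(\mu)<b}\Phi(\mu).\tag{2}$$

In words, an adversary picks a feasible law and the designer picks a shape. The adversary then substitutes the riskiest law that is penalized no more heavily. Since $F(g,\mu)\ge\rho(\mu)$, we have $B\ge b$.

### 3.2 Theoretical Properties

The results come in the following order.

(i) Theorem 1 shows that $B$ is the threshold for every class and risk function.

(ii) Theorem 2 gives the full tradeoff for violation-only penalties.

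(iii) Theorem 3 treats approximate solvers.

(iv) Corollary 4 and Proposition 5 evaluate (2) in further cases.

Proofs are in the appendix.

**Theorem 1 (Threshold for tuning).** *Fix $H$, a class $\mathcal G$, a risk function $\rho$ and a limit $b$.*

*(a) If $b'>B$, then $\mathrm{Tune}(1,b')$ is solvable in polynomial time. In place of the promise, it suffices that some policy has $J\ge R$ and $\rho<b$.*

*(b) If $b'<B$, then $\mathrm{Tune}(1,b')$ is NP-hard, even if $d(s)\in\{0,1\}$ and some policy has zero cost.*

*(c) If $b'<B$, there is an input in which some policy has $J\ge R$ and $\rho<b$, but no allowed penalty has an optimal policy with $J\ge R$ and $\rho\le b'$.*

Part (c) is unconditional. Part (b) says that the existence of a perfect penalty does not improve what an efficient tuner can guarantee.

We now turn to the setting of [1]. As is done there, we assume that the worst-case constrained problem is feasible.

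**Theorem 2 (Expected cost and CVaR).** *Fix $1\le c<H$ and rational $\alpha,\theta\in(0,1]$. Let $\rho=\mathrm{CVaR}_\alpha$ and $b=c$, and consider instances in which some policy has $D\le c$ almost surely. Put*

$$B_\theta=c\,\Big(1+\theta\Big(1-\frac cH\Big)\Big).$$

*(a) If $\mathcal G$ contains $g_{\rm tot}$ or $g_{\rm exc}$, then $\mathrm{Tune}(\theta,B_\theta)$ is solvable in time polynomial in $H$ and the input size. In place of the promise, it suffices that some policy has $J\ge R$ and $\rho\le c$.*

*(b) If every shape in $\mathcal G$ is violation-only, then $\mathrm{Tune}(\theta,b')$ is NP-hard for every $b'<B_\theta$.*

At $\theta=1$, keeping the full reward requires relaxing the limit by the factor $2-c/H$. At the other end, $B_\theta>c$ for every $\theta>0$. Hence, if the constraint must hold exactly, it is NP-hard to keep any constant fraction of the reward. Both statements apply to the single weight $\lambda$ of [1].

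For fixed $H$, our hard instances have exponentially small value differences. Some such feature is necessary. If $\max_k|f(k)-f^*(k)|\le\varepsilon/2$, then policies optimal for $f$ are $\varepsilon$-optimal for $f^*$. So grid search succeeds when $H$ is fixed and a polynomially bounded penalty stays perfect at inverse-polynomial accuracy. This is no longer true when the number of tunable parameters grows.

**Theorem 3 (Approximate solvers).** *Fix $c\ge1$ and rational $\alpha,\theta\in(0,1]$ and $\delta\in(0,\theta)$. Let $H$ be part of the input, in unary. Consider instances in which some policy has $D\le c$ almost surely, given with a target $R$ and an accuracy $\varepsilon$ that is inverse polynomial in the instance size. It is NP-hard to distinguish the following cases.*

- *For some violation-only penalty $f\le1/2$, every $\varepsilon$-optimal policy has $J\ge R$ and $\mathrm{CVaR}_\alpha<c$.*
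- *For every violation-only penalty, every $\varepsilon$-optimal policy with $J\ge\theta R$ has $\mathrm{CVaR}_\alpha>(1+\theta-\delta)c$.*

Next we ask when no relaxation is needed.

**Corollary 4 (Exact tuning).** *Let $\rho(\mu)=\langle\mu,h\rangle$ for a rational shape $h$, and let $0<b<1$. If $h\in\mathcal G$, then $\mathrm{Tune}(1,b)$ is solvable in polynomial time. Otherwise $B>b$, so tuning is NP-hard even with some fixed positive violation.*

The two equivalence results of [1], Theorems 3.7 and 3.8, concern the matched cases $h=g_{\rm step}$ and $h=g_{\rm exc}$. For the expected cost, $h(k)=k/H$ is the Lagrangian penalty, which needs no state augmentation.

**Proposition 5 (Further thresholds).**

*(a) For the violation probability and any violation-only class, $B=\min\{1,\ b/\max_{g\in\mathcal G}g(c+1)\}$, where $b/0=\infty$. For $\mathcal G=\{g_{\rm tot}\}$ this is $\min\{1,\ bH/(c+1)\}$.*

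*(b) For the expected cost and the class of all steps $\mathbf 1[k>i]$, $0\le i<H$, the threshold $B$ is the solution of*

$$\sum_{i=0}^{H-1}\frac{(B-i)^+}{H-i}=b.$$

*For fixed $b$ and $H\to\infty$, this gives $B=(1+o(1))\sqrt{2bH}$.*

*(c) For $\mathrm{CVaR}_\alpha$ and the class of all shapes $(k-t)^+/(H-t)$, $0\le t<H$, we have $B=b$.*

Part (c) restates the known reduction of [5, 6]. It shows that the loss in Theorem 2 disappears once the penalty may begin at any level below the budget.

## 4 Tuning Algorithm

For one shape, the algorithm finds the least penalized policy that reaches the reward target. It then recovers the weight as a dual variable.

**Lemma 6.** *Let $g$ be a rational shape and $R'$ a rational number, and suppose some policy has $J\ge R'$. In time polynomial in $H$ and the input size, one can compute $\lambda\ge0$ and a policy $\pi$ optimal for $\lambda g$ such that $J(\pi)\ge R'$ and*

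$$\langle\mu_\pi,g\rangle\le\langle\mu_{\pi'},g\rangle\quad\text{whenever }J(\pi')\ge R'.$$

For an infinite class, a finite list of shapes suffices, and the list does not depend on the instance. Let $K$ be the closure of $\{\mu:\rho(\mu)<b\}$.

**Lemma 7.** *We have $\Phi\le B$ on $K$. For every $b'>B$ there is a finite set $\mathcal G'\subseteq\mathcal G$ of rational shapes with $\min_{g\in\mathcal G'}F(g,\mu)<b'$ for all $\mu\in K$.*

The algorithm of Theorem 1(a) applies Lemma 6 with $R'=R$ to each $g\in\mathcal G'$ and returns the result of least risk.

## 5 Hard Instances

The hard instances offer a safe action and several risky decoys. Under every allowed penalty, the cost law of some decoy is charged no more than that of the safe action. A component entered with small probability tips the choice to the safe action only if the penalty encodes a satisfying assignment of a formula.

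We take $\gamma=1$. For any other rational $\gamma$, make time-indexed copies of the states and multiply the rewards at time $t$ by $\gamma^{-t}$. This changes neither $J$ nor $\mu_\pi$.

### 5.1 Reading an Assignment from a Penalty

Let $\Gamma$ be a 3-CNF formula with $n$ variables and $m\ge1$ clauses. We associate numbers $y_1,\dots,y_n$ with a penalty $f$ in one of two ways.

- *Scalar encoding:* $y_1=12f(H)-3$ and $y_{i+1}=3|y_i|-6$.
- *Increment encoding,* for $H\ge c+n$: $y_i=4n\big(f(c+i)-f(c+i-1)\big)-1$.

The *assignment of $f$* makes variable $i$ true exactly when $y_i>0$. Give the positive literal of variable $i$ the value $y_i^+$ and its negative literal the value $(-y_i)^+$. Writing $\ell(f)$ for the value of literal $\ell$, set

$$\psi(f)=1-2\sum_{C\in\Gamma}\Big(1-\sum_{\ell\in C}\ell(f)\Big)^+ .$$

A *network* is a directed acyclic graph with three kinds of nodes, each having a value $V_f$. A leaf $(a,k)$, where $a\in\{0,1\}$ and $0\le k\le H$, has value $a-f(k)$. A chance node takes a fixed rational average of the values of its successors. A choice node takes their maximum.

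**Lemma 8.** *For either encoding, one can construct in polynomial time a network, nodes $v^+,v^-$ and an integer $W\ge1$ such that*

$$V_f(v^+)-V_f(v^-)=\psi(f)/W\quad\text{for every penalty }f.$$

*Here $W\le2^{O(n)}m$ for the scalar encoding and $W=O(nm)$ for the increment encoding. Moreover:*

*(i) If the assignment of $f$ does not satisfy $\Gamma$, then $\psi(f)\le-1$.*

*(ii) Suppose $\Gamma$ is satisfiable. In the scalar encoding, there is a rational $x\in[0,1/2]$ such that $\psi(f)=1$ whenever $f(H)=x$. In the increment encoding, some violation-only penalty $f\le1/2$ has $\psi(f)=1$.*

### 5.2 The Safe Action and Its Decoys

We turn a network into an MDP by making each node a zero-cost state, with one action for each successor of a choice node. A leaf $(a,k)$ pays reward $a$, and then leads through $k$ unit-cost states to an absorbing zero-cost state. No cost is incurred before a leaf, so $V_f(v)$ is the optimal (EMDP) value from $v$.

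Given rational laws $\mu,\nu_0,\nu_1,\dots,\nu_L$ and a rational $\eta\in(0,1)$, add an initial state with the actions below. "Draw from $\nu$" means moving to the leaf $(0,k)$ with probability $\nu(k)$.

| Action | Reward | Transition |
|---|---|---|
| stop | 0 | draw from $\nu_0$ |
| safe | 1 | go to $v^+$ with probability $\eta$; otherwise draw from $\mu$ |
| decoy $j$, for $1\le j\le L$ | 1 | go to $v^-$ with probability $\eta$; otherwise draw from $\nu_j$ |

All other rewards are zero, and the horizon is the number of states. Put

$$R=1-\eta,\qquad\varepsilon=\frac{\eta^2}{2W},\qquad\operatorname{gap}(f)=\langle\mu,f\rangle-\min_{1\le j\le L}\langle\nu_j,f\rangle.$$

**Lemma 9.** *Let $f$ be a penalty and let $\pi$ be $\varepsilon$-optimal for $f$.*

*(i) If $\psi(f)=1$, $f(H)\le1/2$ and $\operatorname{gap}(f)\le\eta/(2W)$, then $J(\pi)\ge R$ and $\|\mu_\pi-\mu\|\le2\eta$.*

*(ii) If $\psi(f)\le-1$, $\operatorname{gap}(f)\ge0$ and $J(\pi)\ge\theta R$, then $\mu_\pi$ is within $4\eta$ of $q\nu+(1-q)\nu_0$ for some $q\in[\theta,1]$ and some $\nu\in\operatorname{conv}\{\nu_1,\dots,\nu_L\}$.*

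For Theorems 2 and 3, a small perturbation of the pair of laws in the introduction suffices. For Theorem 1, the minimax theorem supplies one decoy for each polytope of the class. We then raise the costs of all the decoys together until one shape is almost indifferent between the safe law and its cheapest decoy.

## 6 Conclusion

For the tabular problems studied here, the guarantee available from tuning a penalty is determined by the comparison of cost distributions in (2). Under expected cost and CVaR constraints, the main penalty of [1] has the best worst-case guarantee among violation-only penalties. That guarantee requires nearly twice the budget to keep the full reward when $H\gg c$.

These are worst-case results, and the algorithm needs the model. The lower bounds for fixed $H$ rely on exponentially small value differences, and Theorem 3 removes this only by letting the number of parameters grow. We have not determined the tradeoff at $\theta<1$ for general classes, nor settled the boundary case $b'=B$ in general.

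## Appendix A Missing Proofs

Let $\omega(t)=\max\{|\rho(\mu)-\rho(\nu)|:\|\mu-\nu\|\le t\}$. The set of laws is compact, so $\omega(t)\to0$ as $t\to0$.

### A.1 Proof of Lemma 6

The occupancy measures of all policies on the tuples $(t,s_t,c_t,a_t)$ form a polytope $X$, described by polynomially many flow equations. Normalizing a point of $X$ over actions gives a policy that realizes it [4]. Both $J$ and $\mu_\pi$ are linear on $X$.

Solve the linear program $u=\min\{\langle\mu_\pi,g\rangle:J(\pi)\ge R'\}$. Then let $\pi$ solve $\max\{J(\pi):\langle\mu_\pi,g\rangle\le u\}$. This policy has $J(\pi)\ge R'$ and satisfies the required inequality. Let $\lambda\ge0$ be an optimal dual variable for the constraint $\langle\mu_\pi,g\rangle\le u$. By linear programming duality, $\pi$ maximizes $J-\lambda\langle\mu_\pi,g\rangle$ over $X$. ∎

### A.2 Proof of Lemma 7

Let $\mu\in K$ and $t\in(0,1)$. Choose $\mu'$ with $\rho(\mu')<b$, so close to $\mu$ that $\mu'\ge(1-t)\mu$ coordinatewise. If $\langle\nu,g\rangle\le\langle\mu,g\rangle$, then $\nu'=(1-t)\nu+t\delta_0$ satisfies $\langle\nu',g\rangle\le\langle\mu',g\rangle$ and $\|\nu-\nu'\|\le t$. Hence

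$$\Phi(\mu)\le\Phi(\mu')+\omega(t)\le B+\omega(t).$$

Letting $t\to0$ proves the first claim.

The function $F$ is jointly upper semicontinuous. Indeed, if $(g_i,\mu_i)\to(g,\mu)$, then every limit point $\nu$ of the corresponding maximizers satisfies $\langle\nu,g\rangle\le\langle\mu,g\rangle$, and $\rho$ is continuous.

For each $\mu\in K$, some $g\in\mathcal G$ has $F(g,\mu)<b'$. Rational shapes are dense in $\mathcal G$. By upper semicontinuity we may therefore take $g$ rational, and the inequality holds on a neighborhood of $\mu$. Finitely many of these neighborhoods cover the compact set $K$. ∎

### A.3 Proof of Lemma 8

Say that a function $\phi(f)$ has *weight* $W$ if two nodes satisfy $V_f(v^+)-V_f(v^-)=\phi(f)/W$ for all penalties $f$. We use three rules.

1. The constant $1$ has weight $1$, using the leaves $(1,0)$ and $(0,0)$. The difference $f(k)-f(k')$ has weight $1$, using $(0,k')$ and $(0,k)$. In particular, so does $f(H)$.
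2. Suppose each $\phi_i$ has weight $W_i$, and let the $w_i$ be nonzero integers. Then $\sum_iw_i\phi_i$ has weight $W=\sum_i|w_i|W_i$. To see this, swap $v_i^+$ and $v_i^-$ whenever $w_i<0$, and add two chance nodes $v^\pm$ that move to $v_i^\pm$ with probability $|w_i|W_i/W$.
3. If $\phi$ has weight $W$, then so does $\phi^+$. Replace $v^+$ by a choice between $v^+$ and $v^-$, and keep $v^-$.

Each rule adds at most two nodes, and earlier nodes are shared. Since $|y|=y^++(-y)^+$, the function $\psi$ is obtained with $O(n+m)$ nodes.

In the scalar encoding, the weights of the $y_i$ satisfy $W_1=15$ and $W_{i+1}=6W_i+6$. In the increment encoding, $W_i=4n+1$. The weight of $\psi$ is at most $1+2m(1+3\max_iW_i)$, which gives the stated bounds.

(i) A literal that is false under the assignment of $f$ has value $0$. A falsified clause therefore contributes $1$ to the outer sum in $\psi$. All other terms of that sum are nonnegative, so $\psi(f)\le-1$.

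(ii) Let $\sigma\in\{-1,1\}^n$ encode a satisfying assignment. It suffices to arrange $\sigma_iy_i\ge1$ for all $i$, since every clause then has a literal of value at least $1$.

In the scalar encoding, set $y_n=\sigma_n$ and, working backwards, $y_i=\sigma_i(y_{i+1}+6)/3$. By induction $1\le\sigma_iy_i\le3$, and so $y_{i+1}=3|y_i|-6$. Take $x=(y_1+3)/12\in[0,1/2]$.

In the increment encoding, let $f(c+i)-f(c+i-1)=(1+\sigma_i)/(4n)$ for $1\le i\le n$, and let all other increments be zero. Then $y_i=\sigma_i$ and $f(H)\le1/2$. ∎

### A.4 Proof of Lemma 9

Let $Q$ denote the optimal (EMDP) action values at the initial state. By Lemma 8,

$$Q(\text{safe})-\max_jQ(\text{decoy }j)=\frac{\eta\,\psi(f)}W-(1-\eta)\operatorname{gap}(f).\tag{3}$$

For any $\Delta>0$, an $\varepsilon$-optimal policy puts total probability at most $\varepsilon/\Delta$ on initial actions that are suboptimal by $\Delta$ or more.

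(i) The right side of (3) is at least $\eta/(2W)$. Also $Q(\text{safe})\ge1-f(H)\ge1/2$, while $Q(\text{stop})\le0$. Thus safe leads every other action by at least $\eta/(2W)$, and $\pi$ takes it with probability at least $1-\eta$. Hence $J(\pi)\ge1-\eta$. The cost is drawn from $\mu$ with probability at least $(1-\eta)^2\ge1-2\eta$, so $\|\mu_\pi-\mu\|\le2\eta$.

(ii) The right side of (3) is at most $-\eta/W$, so $\pi$ takes safe with probability at most $\eta/2$. Let $q_0$ be the probability that $\pi$ does not stop.

Modify the process in two steps. First replace safe by decoy $1$. Then replace each entry into $v^-$ by a draw from the law of the chosen decoy. Together these steps change the cost law by at most $2\eta$. The resulting law is $q_0\nu+(1-q_0)\nu_0$ for some $\nu\in\operatorname{conv}\{\nu_1,\dots,\nu_L\}$.

Finally, $\theta(1-\eta)\le J(\pi)\le q_0(1+\eta)$ gives $q_0\ge\theta-2\eta$. Replacing $q_0$ by $q=\max\{q_0,\theta\}$ changes the law by at most a further $2\eta$. ∎

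### A.5 Proof of Theorem 1

(a) Let $\pi^*$ have $J(\pi^*)\ge R$ and $\rho(\mu_{\pi^*})<b$. For each $g\in\mathcal G'$, Lemma 6 returns a policy with $J\ge R$ and $\langle\mu_\pi,g\rangle\le\langle\mu_{\pi^*},g\rangle$. Its risk is therefore at most $F(g,\mu_{\pi^*})$. By Lemma 7, one of these risks is below $b'$.

(b) *Step 1: one decoy for each polytope.* Choose $\mu^0$ with $\rho(\mu^0)<b$ and $\beta:=\Phi(\mu^0)>b'$. The set $N=\{\nu:\rho(\nu)\ge\beta\}$ is compact and convex. By (2), for every $g\in\mathcal G$ it contains a law $\nu$ with $\langle\nu-\mu^0,g\rangle\le0$. The minimax theorem for bilinear functions on compact convex sets gives, for each $j$,

$$\min_{\nu\in N}\max_{g\in C_j}\langle\nu-\mu^0,g\rangle=\max_{g\in C_j}\min_{\nu\in N}\langle\nu-\mu^0,g\rangle\le0.$$

Let $\nu_j^0$ attain the minimum on the left.

Move a little of the mass of $\mu^0$ to $H$, and a little of the mass of each $\nu_j^0$ to $0$, to obtain rational laws $\mu$ and $\hat\nu_j$. The first change cannot decrease an expected penalty, and the second cannot increase one. By continuity, sufficiently small changes give

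$$\rho(\mu)<b,\qquad\rho(\hat\nu_j)>b',\qquad\langle\hat\nu_j,g\rangle\le\langle\mu,g\rangle\ \text{ for all }g\in C_j.$$

Fix a rational $\eta\in(0,1)$ with

$$\rho(\mu)+\omega(2\eta)<b,\qquad\min_j\rho(\hat\nu_j)-\omega(4\eta)>b'.\tag{4}$$

None of these choices depends on the formula.

*Step 2: making one shape almost indifferent.* Given $\Gamma$, build the network of Lemma 8 with the scalar encoding. For $s\in[0,1]$, let

$$\nu_j^s=(1-s)\hat\nu_j+s\delta_H,\qquad G(s)=\min_{g\in\mathcal G}\max_j\langle\mu-\nu_j^s,g\rangle.$$

The function $G$ is $1$-Lipschitz. Step 1 gives $G(0)\ge0$, and $G(1)\le0$ because $g\le g(H)$. At rational $s$, the value $G(s)$ is computed by one linear program for each polytope.

Run bisection, keeping $G\ge0$ at the left endpoint and $G\le0$ at the right. After $\lceil\log_2(W/\eta)\rceil$ steps, the left endpoint $s$ satisfies

$$0\le G(s)\le\eta/W.$$

Build the instance of Section 5.2 with $\nu_j=\nu_j^s$ and $\nu_0=\delta_0$. The whole construction takes polynomial time. Every allowed penalty has nonnegative gap, and some $g^*\in\mathcal G$ has $\operatorname{gap}(g^*)\le\eta/W$.

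*Step 3: a satisfiable formula gives a perfect penalty.* Take $x$ from Lemma 8(ii) and let $f=xg^*$. Then $\psi(f)=1$, $f(H)\le1/2$ and $\operatorname{gap}(f)\le\eta/(2W)$. By Lemma 9(i) and (4), $f$ is perfect.

*Step 4: every valid answer encodes a satisfying assignment.* Let $f$ be an allowed penalty whose assignment does not satisfy $\Gamma$, and let $\pi$ be optimal for $f$ with $J(\pi)\ge R$. By Lemma 8(i) and Lemma 9(ii) with $\theta=1$, the law $\mu_\pi$ is within $4\eta$ of some $\nu\in\operatorname{conv}\{\nu_1,\dots,\nu_L\}$. Quasi-concavity and monotonicity give

$$\rho(\nu)\ge\min_j\rho(\nu_j)\ge\min_j\rho(\hat\nu_j).$$

By (4), $\rho(\mu_\pi)>b'$. So $f$ is not a valid answer.

A polynomial-time tuner would now decide 3-SAT. Run it for its time bound, compute the assignment of its output, and accept exactly when that assignment satisfies $\Gamma$.

(c) Apply the construction to an unsatisfiable formula. By Step 4, no allowed penalty is a valid answer. Any policy that starts with safe has $J\ge1>R$ and a cost law within $\eta$ of $\mu$, so its risk is below $b$. ∎

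### A.6 Proof of Theorem 2

(a) We first show that

$$\mathrm{CVaR}_\alpha(\mu)\le c\quad\Longrightarrow\quad\mathbb E_\mu\big[D\,\mathbf 1[D>c]\big]\le\alpha c.\tag{5}$$

A minimizer $t$ in (1) satisfies $t\le c$ and $\mathbb E_\mu(D-t)^+\le\alpha(c-t)$. If $t=c$, then $D\le c$ almost surely. If $t<c$, then $D\,\mathbf 1[D>c]\le\frac c{c-t}(D-t)^+$ pointwise. Either case gives (5). Since $D\le H$, we also have

$$(D-c)^+\le(1-c/H)\,D\,\mathbf 1[D>c].\tag{6}$$

Let $g\in\mathcal G$ be $g_{\rm tot}$ or $g_{\rm exc}$, and let $\pi^*$ have $J\ge R$ and risk at most $c$. Follow $\pi^*$ with probability $\theta$, and otherwise follow a policy that never exceeds $c$. Rewards are nonnegative, so this mixture has $J\ge\theta R$. Its expected value of $g$ is $\theta\langle\mu_{\pi^*},g\rangle$.

Lemma 6 with $R'=\theta R$ therefore returns a policy $\pi$ with $J(\pi)\ge\theta R$ and $\langle\mu_\pi,g\rangle\le\theta\langle\mu_{\pi^*},g\rangle$. Apply (6) to $\pi$ if $g=g_{\rm tot}$, and to $\pi^*$ if $g=g_{\rm exc}$. Together with (5) for $\pi^*$, either case yields

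$$\mathbb E_\pi(D-c)^+\le\theta\alpha c\,(1-c/H).$$

Taking $t=c$ in (1) gives $\mathrm{CVaR}_\alpha(\mu_\pi)\le B_\theta$.

(b) Choose a rational $\delta\in(0,1)$ with $B_\theta-\delta c/2>b'$. Use the scalar encoding and a single decoy, with

$$p=\Big(1-\frac\delta4\Big)\frac{\alpha c}H,\qquad\eta=\frac{\alpha\delta}{16H},$$

$$\mu=(1-p)\delta_0+p\delta_H,\qquad\nu_1=(1-p)\delta_c+p\delta_H,\qquad\nu_0=\delta_c.$$

The action stop never exceeds the budget. Every violation-only penalty has $\operatorname{gap}(f)=0$.

We have $\mathrm{CVaR}_\alpha(\mu)=pH/\alpha=(1-\delta/4)c$. By the Lipschitz bound, every policy covered by Lemma 9(i) satisfies

$$\mathrm{CVaR}_\alpha(\mu_\pi)\le(1-\delta/4)c+\delta/8<c.\tag{7}$$

For $q\in[\theta,1]$, the law $q\nu_1+(1-q)\nu_0$ has mass $qp\le\alpha$ at $H$ and the rest at $c$. Its CVaR is $c+qp(H-c)/\alpha\ge B_\theta-\delta c/4$. Since $4\eta H/\alpha=\delta/4\le\delta c/4$, every policy covered by Lemma 9(ii) satisfies

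$$\mathrm{CVaR}_\alpha(\mu_\pi)\ge B_\theta-\delta c/2.\tag{8}$$

If $\Gamma$ is satisfiable, take $x$ from Lemma 8(ii) and any $g\in\mathcal G$. By Lemma 9(i) and (7), the penalty $xg$ is perfect. By Lemma 8(i) and (8), the assignment of every valid answer satisfies $\Gamma$. We conclude as in A.5. ∎

### A.7 Proof of Theorem 3

Let $H=\max\{c+n,\lceil4c/\delta\rceil\}$. Use the instance of A.6(b) with the given $\delta$, but with the increment encoding. Then $\eta=\Omega(1/n)$ and $W=O(nm)$, so $\varepsilon=\Omega(1/(n^3m))$.

If $\Gamma$ is satisfiable, Lemma 8(ii) gives a violation-only penalty $f\le1/2$ with $\psi(f)=1$. Its gap is zero, so Lemma 9(i) and (7) give the first case.

If $\Gamma$ is unsatisfiable, every violation-only penalty has $\psi(f)\le-1$ and zero gap. By (8) and $c/H\le\delta/4$, every $\varepsilon$-optimal policy with $J\ge\theta R$ has CVaR at least $(1+\theta-3\delta/4)c$. This gives the second case. ∎

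### A.8 Proof of Corollary 4

If $h\in\mathcal G$, apply Lemma 6 with $g=h$ and $R'=R$.

Suppose $h\notin\mathcal G$. For each $j$, the vector $h$ lies outside the cone generated by $C_j$ and the constant vectors $\pm\mathbf 1$. Indeed, in any such representation, evaluation at $0$ makes the constant term vanish. Evaluation at $H$ then makes the remaining coefficients sum to $1$, which would put $h$ in $C_j$. Farkas' lemma gives a vector $w_j$ with

$$\langle w_j,\mathbf 1\rangle=0,\qquad\langle w_j,h\rangle>0,\qquad\langle w_j,g\rangle\le0\ \text{ for all }g\in C_j.$$

Take a law $\mu$ of full support with $\langle\mu,h\rangle=b$. Mixing it with $\delta_0$ shows that $\mu\in K$. For small $t>0$, every $\mu+tw_j$ is a law. By Lemma 7,

$$B\ge\Phi(\mu)\ge b+t\min_j\langle w_j,h\rangle>b.$$

Theorem 1(b) now applies to every $b'\in[b,B)$. ∎

### A.9 Proof of Proposition 5

(a) For a violation-only shape $g$ and any law $\nu$,

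$$g(c+1)\,\rho(\nu)\le\langle\nu,g\rangle\le\rho(\nu).$$

The left inequality is tight for laws on $\{0,c+1\}$. Hence $F(g,\mu)=\min\{1,\langle\mu,g\rangle/g(c+1)\}$, read as $1$ when $g(c+1)=0$. The right inequality is tight for laws on $\{0,H\}$, simultaneously for all $g$. Substituting into (2) gives the formula.

(b) For the step at $i$, we have $F=i+(H-i)\,\mu(D>i)$, attained by a law on $\{i,H\}$. So for $\beta\in[0,H]$, the inequality $\Phi(\mu)\ge\beta$ holds exactly when

$$\mu(D>i)\ge\frac{(\beta-i)^+}{H-i}\quad\text{for all }0\le i<H.$$

The right sides lie in $[0,1]$ and are nonincreasing in $i$, so they are the tail probabilities of a law. The mean of a law is the sum of its tail probabilities. The least mean compatible with $\Phi(\mu)\ge\beta$ is therefore $\sum_i(\beta-i)^+/(H-i)$. This sum increases continuously and strictly from $0$ to $H$, which gives the equation for $B$.

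Since $B^2/2\le\sum_i(B-i)^+\le(B+1)^2/2$, the equation implies

$$\frac{B^2}{2H}\le b\le\frac{(B+1)^2}{2(H-B)},$$

and the asymptotic formula follows.

(c) If $\mathrm{CVaR}_\alpha(\mu)<b<H$, a minimizer $t$ in (1) is below $H$. For the shape $g$ with threshold $t$, equation (1) gives

$$F(g,\mu)\le t+\tfrac1\alpha\,\mathbb E_\mu(D-t)^+=\mathrm{CVaR}_\alpha(\mu).$$

Hence $B\le b$. The inequality $B\ge b$ always holds. ∎
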